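\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\that}{\hat\theta}
\newcommand{\tbar}{\bar\theta}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Inequality for Graph-Fused Multivariate Regression\\ Extends to $\ell_3$ Loss and No Further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-fused multivariate regression (GFMR) regresses images on scalar predictors with a total variation penalty on the fitted images. It comes with an oracle inequality for squared error. We determine how far this guarantee extends toward voxelwise accuracy. Under independent Gaussian noise, for every full-rank design and connected graph, we prove an oracle inequality in $\ell_q$ loss for $2\le q\le3$. Its constants depend on the design and the maximal degree, and the usual tuning parameter is raised by a constant factor for $q<3$ and by a logarithmic factor at $q=3$. Our main result is that the exponent $3$ is sharp. For every $q>3$ we construct a fixed design, and connected subsets of the 3D voxel lattice, on which the inequality fails by a power of the number $M$ of voxels. On such subsets, for a suitable design and tuning parameter, images bounded by one have fitted values of size $M^{1/3-\varepsilon}$, and the exponent $1/3$ is also sharp. Overshoot by some power of $M$ occurs for most Gaussian designs with at least three predictors and many subjects. With at most two predictors it cannot occur on any graph.
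\end{abstract}

\section{Introduction}
\label{sec:intro}

In imaging studies, a fitted coefficient map is usually read through its extremes: the investigator locates the voxels with the largest estimated effects and interprets the regions that contain them. Smoothing is meant to make these extremes more reliable. For a single image, total variation (TV) denoising \cite{rof} offers a basic safeguard, the maximum principle, by which the denoised values stay within the range of the data.

Liu, Yan, Merikangas and Shou \cite{liu} extended TV denoising to regression with image outcomes. Their estimator, graph-fused multivariate regression (GFMR), penalizes the total variation of each subject's fitted image along a graph chosen by the user. They give an oracle inequality for the squared error summed over the $M$ voxels, and in their brain imaging application they interpret the tails of the estimated maps. A summed squared error says little about these tails. It is therefore natural to ask whether the inequality can be strengthened to the $\ell_q$ norm over voxels for large $q$, and ultimately to the maximum norm. Since the penalty is a sum of ordinary TV penalties, one might expect it to inherit their maximum principle, at least up to a constant depending on the design.

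We show that the inequality can be strengthened exactly up to $q=3$.
\begin{enumerate}
\item For every design and connected graph, a suitably tuned GFMR satisfies an $\ell_q$ oracle inequality under Gaussian noise for $2\le q\le3$ (Theorem~\ref{th:oracle}). For arbitrary data, the largest fitted value is at most a design constant times $M^{1/3}$ times the largest observation (Theorem~\ref{th:stable}).
\item Neither exponent can be improved. Given $q>3$ and $\kappa<1/3$, there is a fixed design for which the $\ell_q$ inequality fails by a power of $M$, and for which a mean bounded by one can produce an error of $M^\kappa$ at a voxel (Theorem~\ref{th:main}). The graphs are specially constructed masks in the 3D lattice, with the usual adjacency. The noise level may be anywhere in $[0,1]$, and the tuning rule of \cite{liu} is covered.
\item The number of predictors also has a threshold. With $p\le2$ predictors, a maximum principle holds up to a design constant (Theorem~\ref{th:stable}). For each $p\ge3$, a Gaussian design with $n$ subjects admits overshoot by a power of $M$, again on suitable masks, with probability $1-O(1/n)$ (Theorem~\ref{th:gauss}).
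\end{enumerate}

The mechanism is as follows. When the penalty is strong, the fit on a small region is a median of the fits on its neighbors, in the $\ell_1$ norm restricted to the column space of the design. Such a constrained median can be larger than all of its inputs, and the gain can be compounded. We find designs in which a value of height $h$ is held in place by about $h^2$ edges leading to bounded values. The tuning parameter must be about $h$, and each of these edges must end in a region of about $h$ voxels. This gives $M\approx h^3$.

To our knowledge, these are the first $\ell_q$ oracle inequalities for GFMR with $q>2$, and the first sharp bounds on its overshoot. Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} describes the examples. The proofs are in the appendix.

\section{Other Relevant Works}

The oracle inequality of \cite{liu} builds on that of H\"utter and Rigollet \cite{hr} for a single image, and we use the same decomposition of the noise. For a single image, much is known beyond squared error. TV denoising on a graph increases no $\ell_q$ norm, by the minimality property of Kirisits, Scherzer and Setterqvist \cite{kss}. Chatterjee and Ghoshal \cite{cg} give a minmax formula for each fitted value on any graph. Elementwise error bounds are available on chains \cite{zc}, on 2D grids \cite{z26}, and for the Euclidean group fused lasso on chains \cite{z19}. None of these results covers the coupling of subjects through a design matrix.

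For vector-valued images in the continuum, Chambolle and {\L}asica \cite{cl} use boundedness of the minimizer as a hypothesis in their study of jump sets, and give structural conditions on the penalty that ensure it. Second-order penalties are known to violate the maximum principle \cite{bkps}, and unbounded data can have unbounded TV minimizers \cite{bim}. Our examples have bounded data and a first-order penalty. They are closer in spirit to De Giorgi's unbounded solution of an elliptic system \cite{dg}.

Several of our tools are classical. Testing an equation against a power of its solution is standard for elliptic operators, where it can also lead to a limited range of exponents \cite{cm}. Lemma~\ref{lem:power} is an elementary estimate of the kind studied in \cite{mal}. In location theory, a median can always be found in the convex hull of the data in a normed plane \cite{wh}, whereas in higher dimensions this property characterizes Euclidean norms \cite{dur}; this distinction underlies our threshold in $p$. One step of our construction uses the error-correcting property of $\ell_1$ minimization over a subspace \cite{ct}, and the layout in the lattice follows the idea of Kolmogorov and Barzdin \cite{kb}.

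\section{Notations and Operations}

For a vector $x$, we write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell_1$ norm. For a set $A$, $|A|$ is its cardinality, and $[n]=\{1,\dots,n\}$. The rows of a matrix $\theta\in\bR^{n\times M}$ correspond to subjects, and its columns $\theta_v\in\bR^n$ to voxels. We put
\[
\|\theta\|_q=\Big(\sum_v|\theta_v|^q\Big)^{1/q},\qquad \|\theta\|_\infty=\max_v|\theta_v|.
\]
Thus $\|\cdot\|_2$ is the Frobenius norm. For fixed $n$, these norms are equivalent to the entrywise ones uniformly in $M$.

The graph $G$ is simple and connected, with $M\ge2$ vertices, $m$ edges, maximal degree $d$ and incidence matrix $D\in\bR^{M\times m}$. We write $\TV(\theta)=\sum_{uv}|\theta_u-\theta_v|_1$, where each edge is counted once. A \emph{mask} is a finite connected induced subgraph of the lattice $\bZ^3$, so a mask has $d\le6$.

\section{Model and Estimator}
\label{sec:model}

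\subsection{Regression Model}

Let $X\in\bR^{n\times p}$ be a design of rank $p$, with column space $E$ and hat matrix $H$. Let $\Theta$ be the set of $n\times M$ matrices whose columns lie in $E$. We observe
\begin{equation}
Y=\theta^*+\epsilon,\qquad \theta^*=X\Gamma^*\in\Theta,\qquad \epsilon_{iv}\stackrel{i.i.d.}{\sim}\mathcal N(0,\sigma^2).
\label{eq:model}
\end{equation}
The GFMR fit \cite{liu} with tuning parameter $\lambda\ge0$ is $\that=X\hat\Gamma$, where
\begin{equation}
\that=\arg\min_{\theta\in\Theta}\ \tfrac12\|Y-\theta\|_2^2+\lambda\,\TV(\theta).
\label{eq:obj}\tag{P}
\end{equation}
If $X^TX=nI_p$, then $|\that_v-\theta^*_v|=\sqrt n\,|\hat\Gamma_v-\Gamma^*_v|$, so our results apply equally to the coefficient maps.

\subsection{Optimality Condition}

A matrix $\that\in\Theta$ solves \eqref{eq:obj} if and only if there are vectors $z_{uv}=-z_{vu}\in[-1,1]^n$ on the edges such that
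\begin{equation}
\ip{z_{uv}}{\that_u-\that_v}=|\that_u-\that_v|_1,\qquad
\that_u-HY_u+\lambda H\sum_{v\sim u}z_{uv}=0.
\label{eq:kkt}
\end{equation}
Consequently, every $\phi\in\Theta$ satisfies
\begin{equation}
\sum_v\ip{\that_v-Y_v}{\phi_v}+\lambda\sum_{uv}\ip{z_{uv}}{\phi_u-\phi_v}=0.
\label{eq:weak}
\end{equation}
For a single image, one obtains $\ell_q$ bounds by taking $\phi$ to be an entrywise power of $\that$. This is not allowed here, because entrywise powers leave $E$. We rescale whole columns instead, and the next lemma bounds the error that this introduces.

\begin{lemma}
\label{lem:power}
Let $0\le\alpha\le1$ and $\Phi(x)=|x|_1^\alpha\,x$, with $0^0=1$. For $x,x'\in\bR^n$ and $r=\max(|x|_1,|x'|_1)$,
\[
|\Phi(x)-\Phi(x')-r^\alpha(x-x')|_1\le\alpha\,r^\alpha|x-x'|_1 .
\]
\end{lemma}

We apply it with $\alpha=q-2$. The error bound becomes as large as the main term precisely at $q=3$.

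\section{Theoretical Results}
\label{sec:theory}

The upper bounds involve one quantity attached to the graph and one attached to the design.

\begin{definition}[Inverse scaling factor \cite{hr}]
The number $\rho$ is the largest Euclidean norm of a column of $(D^T)^\dagger$.
\end{definition}

\begin{definition}[Design ratio]
Let $\chi_-$ and $\chi_+$ be the minimum and maximum of $|x|_1$ over $x\in E$ with $|x|=1$. The \emph{design ratio} is $\chi=\chi_+/\chi_-\in[1,\sqrt n]$.
\end{definition}

For $\tbar\in\Theta$ and a possibly empty set $T\subset[n]\times[m]$ of subject--edge pairs, put
\[
T_e=\{i:(i,e)\in T\},\qquad V_e=\sum_{i\notin T_e}|(\tbar D)_{ie}| .
\]

\begin{theorem}[Oracle inequality in $\ell_q$]
\label{th:oracle}
Under model \eqref{eq:model}, let $0<\delta<1$ and $\lambda_0=\rho\sigma\sqrt{2\log(4nm/\delta)}$. If $2\le q<3$ and $\lambda\ge\frac{q-1}{3-q}\lambda_0$, then with probability at least $1-\delta$, for all $\tbar\in\Theta$ and all $T$,
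\begin{equation}
\begin{split}
\|\that-\theta^*\|_q\le\chi^{q-2}\Big\{&2\|\tbar-\theta^*\|_q+\sqrt{2\lambda}\,d^{\frac12-\frac1q}\Big(\sum_eV_e^{q/2}\Big)^{1/q}\\
&+4\lambda\,d^{1-\frac1q}\Big(\sum_e|T_e|^{q/2}\Big)^{1/q}+\sigma M^{\frac1q-\frac12}\Big(\sqrt p+\sqrt{2\log(2/\delta)}\Big)\Big\}.
\end{split}
\label{eq:oracle}
\end{equation}
If $q=3$ and $\lambda\ge2\lambda_0\log(M+1)$, the same holds with the right side doubled.
\end{theorem}

\begin{remark}
At $q=2$, squaring \eqref{eq:oracle} gives, up to constants, the approximation, variation and sparsity terms of the inequality in \cite{liu} for graphs of bounded degree. Our last term contains $p$, which is absent there. It is needed: by \eqref{eq:kkt}, the voxel average of $\that-\theta^*$ equals that of $H\epsilon$, so the expected squared error is at least $p\sigma^2$.
\end{remark}

The next bounds need no noise model.

\begin{theorem}[Stability]
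\label{th:stable}
For all $Y$, $G$ and $\lambda\ge0$,
\[
\|\that\|_3\le\chi^{1/3}\|Y\|_3,\qquad\text{and hence}\qquad\|\that\|_\infty\le(\chi M)^{1/3}\|Y\|_\infty .
\]
If $p\le2$, then $\|\that\|_\infty\le\chi\|Y\|_\infty$.
\end{theorem}

We now turn to lower bounds. In all of them the design stays fixed while the image grows.

\begin{definition}
\label{def:bounded}
A \emph{bounded sequence} for $X$ is a sequence of triples $(G,\theta^*,\lambda)$ in which $G$ is a mask, $\theta^*\in\Theta$, and
\[
M\to\infty,\qquad\|\theta^*\|_\infty\le1,\qquad1\le\lambda\le\rho .
\]
Along such a sequence, an event holds \emph{with high probability} if its probability under \eqref{eq:model} tends to one uniformly in $\sigma\in[0,1]$.
\begin{itemize}
\item $X$ \emph{overshoots at rate $\kappa$} if, along some bounded sequence, $\|\that-\theta^*\|_\infty\ge M^\kappa$ with high probability.
\item $X$ is \emph{unstable in $\ell_q$} if, for some $c>0$ and along some bounded sequence, $\|\that-\theta^*\|_q\ge M^c(M^{1/q}+\lambda)$ with high probability.
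\end{itemize}
\end{definition}

\begin{theorem}[Sharpness of the exponents]
\label{th:main}
For every $3<q<\infty$ and $0<\kappa<1/3$, there is a design with an intercept that is unstable in $\ell_q$ and overshoots at rate $\kappa$.
\end{theorem}

\begin{remark}
Fix $\delta$, and take $\tbar=0$ and $|T|\le1$. Along a bounded sequence, the right side of \eqref{eq:oracle} is then $O(M^{1/q}+\lambda)$. So \eqref{eq:oracle} is false for $q>3$, even if it is multiplied by any function of $(X,q,d)$ and any power of $\log M$.

Raising the tuning constant does not help. Consider a rule $\lambda=\omega\rho\sigma$, where $\omega\ge1$ may depend on the graph and the design. This includes the choice $\omega=\sqrt{\log(mnM/\delta)}$ of \cite{liu}. Since $\lambda\le\rho$, the rule is met at the noise level $\sigma=\lambda/(\omega\rho)\le1$, which Theorem~\ref{th:main} covers. Rescaling $(\theta^*,\sigma,\lambda)$ then gives a counterexample to \eqref{eq:oracle} at any prescribed $\sigma>0$.
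\end{remark}

\begin{remark}
The case $\sigma=0$ shows that the exponents $3$ and $1/3$ in Theorem~\ref{th:stable} are optimal. The overshoot comes from smoothing and regressing jointly. Along a bounded sequence, voxelwise least squares has maximal error $O(\sqrt{\log M})$ with high probability. By the scalar maximum principle, so do the two-step competitors in \cite{liu}, which apply TV denoising before or after least squares.
\end{remark}

The designs in Theorem~\ref{th:main} are special, but overshoot at some positive rate is typical once $p\ge3$.

\begin{theorem}[Gaussian designs]
\label{th:gauss}
Let $p\ge3$, and let $X$ have independent standard normal entries. With probability at least $1-C_p/n$, where $C_p$ depends only on $p$, the design $X$ overshoots at some rate $\kappa(X)>0$ and is unstable in $\ell_q$ for all sufficiently large finite $q$.
\end{theorem}

\section{Construction of the Examples}
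\label{sec:examples}

\subsection{Amplifiers}

We first reduce the construction to a property of the normed space $(E,|\cdot|_1)$.

\begin{definition}
Let $c$ be a positive integer. A list $x_1,\dots,x_r\in E$, with repetitions allowed, \emph{holds $x\in E$ with capacity $c$} if
\begin{equation}
\sum_{j=1}^r\big(|x+h-x_j|_1-|x-x_j|_1\big)\ge(c+1)|h|_1\qquad\text{for all }h\in E .
\label{eq:hold}
\end{equation}
\end{definition}

A vertex whose neighbors have the values $x_j$ then stays at $x$ even when $c$ further edges pull on it. The remaining unit in \eqref{eq:hold} absorbs the pull of the squared error. The relation is preserved when $x$ and all the $x_j$ are multiplied by the same positive number.

\begin{definition}[Amplifier]
Let $\beta\ge2$. An \emph{amplifier of order $\beta$} consists of a gain $K>1$, bounded sets $S_0,\dots,S_L\subset E$, and positive integers $r_l,c_l$ for $0\le l<L$, such that:
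\begin{enumerate}
\item $S_0$ contains a nonzero vector, and $S_L\subset K^{-1}S_0$;
\item each $x\in S_l$ is held with capacity $c_l$ by a list of at most $r_l$ elements of $S_{l+1}$;
\item $S_l$ is finite whenever $c_l>1$, and $\prod_{l<L}(r_l/c_l)\le K^\beta$.
\end{enumerate}
\end{definition}

Informally, an amplifier multiplies heights by $K$ at the price of multiplying the number of edges by $K^\beta$.

\begin{proposition}
\label{prop:mask}
A design with an amplifier of order $\beta$ is unstable in $\ell_q$ for every finite $q>\beta+1$, and overshoots at every rate $0<\kappa<1/(2\beta-1)$.
\end{proposition}

\subsection{A Circulation Design}

Fix an integer $K\ge2$ and take $N=72K+1$ points. Index the $n=\binom N2$ subjects by the pairs of points. Since $N$ is odd, we can orient the pairs so that each point has equally many incoming and outgoing pairs. Let $E\subset\bR^n$ be the space of circulations, that is, of flows on the pairs that are conserved at every point. It contains the all-ones vector, so it is the column space of a design with an intercept.

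\begin{lemma}
\label{lem:circ}
This design has an amplifier of order $2+15/\log_{10}K$.
\end{lemma}

The amplifier has three parts. A flow of height $1$ on two hexagons is held by flows of height $1/K$ on $2K$ longer cycles. These are held by flows of height $1/K$ on $8K$ hexagons. Both parts have a cost independent of $K$. Finally, hexagons are deleted one at a time until two remain, at a cost of order $K^2$.

Theorem~\ref{th:main} follows from Proposition~\ref{prop:mask} and Lemma~\ref{lem:circ} by taking $K$ large. Repeating all subjects equally often preserves \eqref{eq:hold}, so the ratio $n/p$ can also be made arbitrarily large.

\subsection{Gaussian Designs}

\begin{lemma}
\label{lem:gauss}
For $p\ge3$, a standard Gaussian design has an amplifier of some finite order with probability at least $1-C_p/n$.
\end{lemma}

Here we show that every point of a ball is held by points of a smaller ball. Theorem~\ref{th:gauss} follows from this lemma and Proposition~\ref{prop:mask}.

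\section{Conclusion}

Over all designs and graphs of bounded degree, the oracle inequality for GFMR extends to $\ell_3$ loss and no further. The worst-case overshoot has exponent $1/3$ in the number of voxels, and both limits are reached on masks in the 3D lattice. Thus the extremes of a fitted map lack the protection that TV denoising provides for a single image. One way to restore it is to penalize $|\theta_u-\theta_v|$ in place of $|\theta_u-\theta_v|_1$. Projecting all columns onto the ball of radius $\|Y\|_\infty$ then increases neither term of the objective, so the maximum principle holds.

Our examples are worst-case constructions. Their constants are very large, the masks are far from convex, and the mean is chosen together with the tuning parameter. They do not show that large overshoot occurs in the data analyzed in \cite{liu}, or under cross-validation. We leave open the critical exponent on full rectangular grids, and its value for a given design.

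\appendix

\section{Proofs in Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:power}}

By symmetry, assume $r=|x|_1\ge r'=|x'|_1$. The vector on the left is $(r^\alpha-r'^\alpha)x'$, which vanishes if $r'=0$. Otherwise, concavity of $t\mapsto t^\alpha$ bounds its norm by
\[
(r^\alpha-r'^\alpha)r'\le\alpha r'^\alpha(r-r')\le\alpha r^\alpha|x-x'|_1 .\tag*{\qed}
\]

\section{Proofs in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{th:oracle}}

First let $q<3$ and $\alpha=q-2$, so that $(1+\alpha)\lambda_0\le(1-\alpha)\lambda$. Let $\bar\epsilon$ be the average of the columns of $\epsilon$, and let $\xi=\epsilon(D^T)^\dagger$. Since $G$ is connected, $\epsilon=\bar\epsilon\mathbf 1^T+\xi D^T$. The entries of $\xi$ are centered Gaussian variables with variance at most $\rho^2\sigma^2$. By a union bound and Gaussian concentration, with probability at least $1-\delta$,
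\[
\max_{i,e}|\xi_{ie}|\le\lambda_0,\qquad|H\bar\epsilon|\le\sigma M^{-1/2}\big(\sqrt p+\sqrt{2\log(2/\delta)}\big).
\]
We work on this event. Put $h=\that-\tbar$ and $\phi_v=\Phi(h_v)\in E$, and orient each edge $e=uv$ as in $D$. By \eqref{eq:weak},
\begin{equation}
\sum_v|h_v|_1^\alpha|h_v|^2=\sum_v\ip{\theta^*_v-\tbar_v+H\bar\epsilon}{\phi_v}+\sum_{e=uv}\ip{\xi_e-\lambda z_{uv}}{\phi_u-\phi_v}.
\label{eq:basic}
\end{equation}

Fix an edge $e=uv$, and write
\[
g=h_u-h_v,\quad\bar g=\tbar_u-\tbar_v,\quad r=\max(|h_u|_1,|h_v|_1),\quad\eta_e=\max(|h_u|,|h_v|).
\]
If $|g_i|>|\bar g_i|$, the $i$th entry of $z_{uv}$ is $\sign(g_i+\bar g_i)=\sign(g_i)$. Therefore
\[
\ip{z_{uv}}{g}\ge|g|_1-2\sum_i\min(|g_i|,|\bar g_i|)\ge|g|_1-4\sqrt{|T_e|}\,\eta_e-2V_e .
\]
By Lemma~\ref{lem:power}, the contribution of $e$ to \eqref{eq:basic} is at most
\[
r^\alpha\big\{\lambda_0|g|_1-\lambda\ip{z_{uv}}{g}+\alpha(\lambda_0+\lambda)|g|_1\big\}
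\le(\chi_+\eta_e)^\alpha\big\{4\lambda\sqrt{|T_e|}\,\eta_e+2\lambda V_e\big\}.
\]
Let $t=\|h\|_q$, and note that $\sum_e\eta_e^q\le d\,t^q$. H\"older's inequality in \eqref{eq:basic} gives
\[
\chi_-^\alpha\,t^q\le\chi_+^\alpha\big(A_1t^{q-1}+A_2t^{q-2}\big),
\]
where
\begin{align*}
A_1&=\|\tbar-\theta^*\|_q+M^{1/q}|H\bar\epsilon|+4\lambda d^{1-1/q}\Big(\sum_e|T_e|^{q/2}\Big)^{1/q},\\
A_2&=2\lambda d^{1-2/q}\Big(\sum_eV_e^{q/2}\Big)^{2/q}.
\end{align*}
Hence $t\le\chi^\alpha(A_1+\sqrt{A_2})$, and the triangle inequality gives \eqref{eq:oracle}.

For $q=3$, apply this result with $q'=3-1/\log(M+1)\in(2,3)$, for which the condition on $\lambda$ holds. On the left, $\|\cdot\|_3\le\|\cdot\|_{q'}$. On the right, each $\ell_{q'}$ norm has at most $M^2$ terms. Replacing $q'$ by $3$ therefore loses at most a factor $M^{2(1/q'-1/3)}\le e^{1/3}<2$. \qed

\subsection{Proof of Theorem~\ref{th:stable}}

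Take $\phi_v=|\that_v|_1\that_v$ in \eqref{eq:weak}. By \eqref{eq:kkt} and Lemma~\ref{lem:power} with $\alpha=1$, every edge term is nonnegative. Thus $S=\sum_v|\that_v|_1|\that_v|^2$ satisfies
\[
S\le\sum_v|\that_v|_1|\that_v||Y_v|\le\Big(\sum_v\big(|\that_v|_1|\that_v|\big)^{3/2}\Big)^{2/3}\|Y\|_3\le\chi_+^{1/3}S^{2/3}\|Y\|_3 .
\]
It follows that $\chi_-\|\that\|_3^3\le S\le\chi_+\|Y\|_3^3$, which proves the first claim.

Now let $p=2$. Let $x$ be a column of $\that$ of maximal Euclidean norm, which we may assume is nonzero, and let $A=\{v:\that_v=x\}$. Complete $e=x/|x|$ to an orthonormal basis $e,f$ of $E$. Put
\[
\zeta=H\,\sign(f),\qquad\nu=\ip{\zeta}{f}e-\ip{\zeta}{e}f .
\]
Then $|\ip{\zeta}{g}|\le|g|_1$ for all $g\in E$, with equality at $g=f$. Consequently $|\nu|=|\zeta|\le\chi_+$ and $\ip{\nu}{e}=|f|_1\ge\chi_-$. Also $\ip{\zeta}{\nu}=0$.

Consider an edge from $u\in A$ to $v\notin A$. By the choice of $x$, the difference $g=x-\that_v$ has $\ip{g}{e}>0$. So $g=af+b\nu$ with $b>0$. Since $|g|_1\ge|\ip{\zeta}{g}|=|a||f|_1$,
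\[
b\ip{z_{uv}}{\nu}=|g|_1-a\ip{z_{uv}}{f}\ge0 .
\]
Take $\phi_v=\nu$ on $A$ and $\phi_v=0$ elsewhere in \eqref{eq:weak}. This gives $\sum_{v\in A}\ip{x-Y_v}{\nu}\le0$, so $\chi_-|x|\le\chi_+\|Y\|_\infty$. For $p=1$, each such $g$ is a positive multiple of $e$, and the same argument with $\nu=e$ gives $|x|\le\|Y\|_\infty$. \qed

\section{Proofs in Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:mask}}

Put $B=K^\beta\ge K^2$. Rescale the amplifier so that $|x|\le1/2$ on $S_0$, and fix a nonzero $x^\circ\in S_0$. The sequence is indexed by $k\to\infty$, and $C$ denotes positive constants that do not depend on $k$ or $\sigma$. Set
\[
J=\lceil k(B/K^2)^k\rceil,\qquad\lambda=C_1JK^k,
\]
where the constant $C_1\ge1$ is chosen in Step 4. Then
\begin{equation}
B^{k/2}\le JK^k,\qquad JK^{2k}\ge kB^k,\qquad\lambda=o(B^k).
\label{eq:scales}
\end{equation}
The mask will consist of $R$ copies of one structure. We take $R=1$ for overshoot and $R=\lceil\lambda^q\rceil$ for instability.

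\paragraph{Step 1: a network.}
We build a multigraph whose nodes $u$ carry values $x_u\in E$. Its layers are indexed by pairs $(j,l)$ with $0\le j<k$ and $0\le l<L$, in lexicographic order. We call $j$ the generation. Layer $(j,l)$ receives requests for values in $K^{k-j}S_l$, and the first layer receives a single request, for $K^kx^\circ$.

In layer $(j,l)$, divide the requests for each value into batches of size $c_l$, with at most one smaller batch per value. For each batch, create a node with that value, and for each request in the batch join this node by an edge to the node that made the request. The new node then requests the entries of a list in $K^{k-j}S_{l+1}$ that holds its value, as provided by the amplifier. These requests go to the next layer, which is consistent because $S_L\subset K^{-1}S_0$. The initial request creates no edge, and its node is the \emph{root}. We call all nodes created so far \emph{inner}.

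The requests leaving the last layer are for values in $S_0$. Serve each of them by a node of its own, called an \emph{anchor}. To one anchor attach a path of $\lceil B^k\rceil$ further anchors with the same value, and call the edges of this path \emph{idle}. All anchors have generation $k$.

A layer that receives $Q$ requests creates at most $Q/c_l+C$ nodes, each of which makes at most $r_l$ requests. So the numbers $Q_j$ of requests entering generation $j$ satisfy $Q_{j+1}\le BQ_j+C$. Hence generation $j$ has at most $CB^j$ nodes, and their values satisfy $|x_u|\le CK^{k-j}$. The network is connected and has no loops. Its edges join equal or consecutive generations, and its degrees are at most $\Delta-2$ for a constant integer $\Delta$.

Let $h_u\in E$ vanish on the anchors. If $u$ made the request that created the edge $uv$, we use the bound
\[
|x_u+h_u-x_v-h_v|_1\ge|x_u+h_u-x_v|_1-|h_v|_1 .
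\]
A node of capacity $c$ serves at most $c$ requests. Summing over the edges and applying \eqref{eq:hold} therefore gives
\begin{equation}
\TV(x+h)-\TV(x)\ge\sum_{u\text{ inner}}|h_u|_1 .
\label{eq:sharp}
\end{equation}

\paragraph{Step 2: a layout by cells.}
We assign to the nodes disjoint connected sets $P_u\subset\bZ^3$, whose elements we call cells. To each edge $uv$ we assign its own \emph{contact}, a pair of adjacent cells with one in $P_u$ and one in $P_v$. Other adjacencies between the sets are allowed at this stage.

Number the nodes $1,2,\dots$ in order of creation, and choose distinct pairs $(a_i,b_i)\in[\lceil\sqrt i\,\rceil]^2$. Process the edges $ii'$, where $i<i'$, in increasing order of $i'$. Give each edge the least level $t\ge1$ that is not used by an earlier edge with the same $b$-coordinate at its smaller end or the same $a$-coordinate at its larger end. Earlier edges have both ends in $[i']$, so $t\le2\Delta\lceil\sqrt{i'}\,\rceil+1$. The \emph{lane} of the edge is the path formed by the cells
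\begin{align*}
(a,\,2b_i+1,\,2t),&\qquad a\text{ between }2a_i\text{ and }2a_{i'}+1,\\
(2a_{i'}+1,\,b,\,2t+1),&\qquad b\text{ between }2b_i+1\text{ and }2b_{i'},
\end{align*}
with the endpoints included. The choice of levels makes the lanes disjoint.

The \emph{pillar} of node $i$ is the vertical segment over $(2a_i,2b_i)$ from height $0$ to the largest value of $2t+1$ among its edges. By parity, lanes avoid the vertical lines through the pillars. The lane of $ii'$ starts next to pillar $i$ and ends next to pillar $i'$, and the latter adjacency is its contact. Let $P_i$ consist of pillar $i$ and the lanes of the edges whose smaller end is $i$. A node of generation $j$ and its neighbors have numbers at most $CB^j$, so $|P_i|\le CB^{j/2}$.

Extend the pillar of the root downward by $J$ cells, and the pillar of each anchor by $\lceil2\sqrt n\,\lambda\rceil$ cells. By \eqref{eq:scales}, the layout has height at most $C\lambda$. Extend the pillar of one anchor through this whole height, and stack $R$ copies of the layout so that the copies of this pillar meet end to end. Each meeting is a new contact, representing a new idle edge between anchors of equal value. From now on the network means the stacked one, whose degrees are at most $\Delta$.

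\paragraph{Step 3: the mask.}
Let $s=100\Delta^2$, and replace each cell $\mathbf a$ by the cube of voxels $(s+2)\mathbf a+[s]^3$. The \emph{local coordinates} $t_1,t_2,t_3\in[s+2]$ of a voxel are its coordinates modulo $s+2$, with indices read modulo $3$. The cubes of adjacent cells are separated by an $s\times s\times2$ gap. The \emph{body} $\Omega_u$ consists of the cubes of $P_u$, the full gaps between adjacent cells of $P_u$, and the following voxels.

Color the network edges greedily with colors in $[2\Delta]$, so that the edges at each node have different colors. Suppose that a contact of color $j$ joins the cells $\mathbf a$ and $\mathbf a+e_\alpha$. In their gap, add the voxels with
\begin{align*}
(t_\alpha,t_{\alpha+1},t_{\alpha+2})&=(s+1,3j-2,1),\ (s+1,3j-1,1)&&\text{to the body of }\mathbf a,\\
(t_\alpha,t_{\alpha+1},t_{\alpha+2})&=(s+2,3j-1,1),\ (s+2,3j,1)&&\text{to the body of }\mathbf a+e_\alpha .
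\end{align*}
Exactly one lattice edge joins the two bodies in this gap. We call its endpoints \emph{ports}. Distinct cubes are never adjacent, nor are distinct gaps, and a gap touches only its own two cubes. So there are no other edges between bodies.

Let $G$ be the mask induced by the union of the bodies. Contracting the bodies recovers the network. The sizes $w_u=|\Omega_u|$ satisfy $|P_u|\le w_u\le C|P_u|$.

We claim that every real function $f$ on a body $\Omega$, with mean $\bar f$, satisfies
\begin{equation}
\sum_{\text{ports }v\in\Omega}|f(v)-\bar f|\le\tfrac34\TV_\Omega(f),
\label{eq:trace}
\end{equation}
where $\TV_\Omega$ sums over the edges inside $\Omega$.

For $i\in[s]$, define the $i$th \emph{strand} as follows. For each direction $\alpha$, take all lines in that direction with $t_{\alpha+1}=i$ in the cubes of $\Omega$, and continue them across the full gaps. In a cube, each such line meets the line in direction $\alpha+2$ through $(i,i,i)$, which also belongs to the strand. So each strand is connected. The $i$th strand contains every cube voxel with a local coordinate equal to $i$. The strands are edge-disjoint, and any two share a vertex. Attach a port of color $j$ to strand $3j-1$ by its edge to the cube. Attach it also to strand $3j-2$ or $3j$ by the two-edge path through the other added voxel of its body. These properties are preserved, and each port now lies on two strands that contain no other port.

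By the coarea formula, it suffices to prove \eqref{eq:trace} for $f=1_A$ with $\emptyset\ne A\ne\Omega$. Let $\tau=\TV_\Omega(1_A)\ge1$. The left side is at most $\Delta$, so we may assume $\tau<2\Delta$. At most $\tau$ strands meet both $A$ and its complement. The remaining strands intersect pairwise, so they all lie on one side. After replacing $A$ by its complement if necessary, they lie outside $A$.

It follows that $A$ contains at most $\tau/2$ ports, and at most $(2\Delta)^3$ voxels of each cube. The body has at most $12s^2$ gap voxels per cube, so
\[
\bar f\le\frac{8\Delta^3+12s^2}{s^3}\le\frac1{4\Delta}.
\]
The left side of \eqref{eq:trace} is then at most $\tau/2+\Delta\bar f\le3\tau/4$, as claimed.

\paragraph{Step 4: the mean.}
A root has $J\le w_u\le CJ$, and any other inner node of generation $j$ has $w_u\le CB^{j/2}$. These constants do not depend on $C_1$. Since $B^{j/2}K^{k-j}\le B^{k/2}\le JK^k$, we can choose $C_1$ so that
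\begin{equation}
w_u|x_u|\le\lambda\qquad\text{for every inner node }u .
\label{eq:light}
\end{equation}
Every anchor has $w_u\ge2\sqrt n\,\lambda$, and every node has $w_u\le C\lambda$. In particular,
\begin{equation}
M\le CRJ(BK)^k,\qquad\log M\le Ck .
\label{eq:size}
\end{equation}

By \eqref{eq:sharp} and \eqref{eq:light}, $x$ minimizes $\frac12\sum_{u\text{ inner}}w_u|x'_u|^2+\lambda\TV(x')$ among $E$-valued $x'$ that agree with $x$ on the anchors. So there are subgradients $z_{uv}=-z_{vu}$ of $|\cdot|_1$ at $x_u-x_v$, one for each network edge, such that
\[
y_u:=x_u+\frac{\lambda}{w_u}H\sum_{v\sim u}z_{uv}
\]
vanishes at every inner node. We take $z_{uv}=0$ on the idle edges. An anchor has at most one edge that is not idle, so there $|y_u|\le\frac12+\lambda\sqrt n/w_u\le1$. By the definition of $y$, the values $x_u$ satisfy the optimality condition of the contracted problem
\begin{equation}
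\min_{x'_u\in E}\ \tfrac12\sum_uw_u|x'_u-y_u|^2+\lambda\TV(x').
\label{eq:contract}
\end{equation}
Define $\theta^*_v=y_u$ for $v\in\Omega_u$. Then $\theta^*\in\Theta$ and $\|\theta^*\|_\infty\le1$.

It remains to check that $\lambda\le\rho$. If a bridge $e$ of $G$ separates $A$ from its complement, the $e$th column of $(D^T)^\dagger$ is $\pm(1_A-|A|/M)$. Hence $\rho^2\ge\frac12\min(|A|,M-|A|)$. A middle edge of the idle path from Step 1 gives such a bridge. For large $k$, each side contains at least $B^k/3$ anchors, so $\rho^2\ge\lambda B^k/3\ge\lambda^2$ by \eqref{eq:scales}. After discarding finitely many $k$, we have a bounded sequence.

\paragraph{Step 5: the noise.}
Let $\sigma\le1$, and let $\bar\epsilon_u$ be the average noise vector on $\Omega_u$. Fix a spanning tree of each body. Consider the event that
\[
\Big|\sum_{v\in A}(\epsilon_{iv}-\bar\epsilon_{iu})\Big|\le\lambda/4
\]
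for every subject $i$, every node $u$, and every component $A$ obtained by deleting an edge of the tree of $\Omega_u$. Each sum is centered Gaussian with variance at most $w_u\le C\lambda$. So the event fails with probability at most $2nMe^{-\lambda/C}$, which tends to zero by \eqref{eq:size}.

Work on this event. Given $\theta\in\Theta$, let $\theta'\in\Theta$ be obtained by averaging it over each body. Summation by parts on the trees gives
\[
\tfrac12\|Y-\theta\|_2^2-\tfrac12\|Y-\theta'\|_2^2\ge-\sum_u\sum_{v\in\Omega_u}\ip{\theta_v}{\epsilon_v-\bar\epsilon_u}\ge-\frac\lambda4\sum_u\TV_{\Omega_u}(\theta).
\]
The triangle inequality at the ports and \eqref{eq:trace}, applied to each subject, give
\[
\TV(\theta)-\TV(\theta')\ge\frac14\sum_u\TV_{\Omega_u}(\theta).
\]
So averaging does not increase the objective of \eqref{eq:obj}. By uniqueness, $\that$ is constant on each body, and its values $\hat x_u$ solve \eqref{eq:contract} with $y_u+H\bar\epsilon_u$ in place of $y_u$.

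The solution map of \eqref{eq:contract} is a proximal map for the weighted Euclidean norm, so it is nonexpansive in that norm. Hence
\[
\sum_uw_u|\hat x_u-x_u|^2\le\sum_uw_u|H\bar\epsilon_u|^2 .
\]
The right side has expectation at most $CRB^k$. By \eqref{eq:scales}, a root with $|\hat x_u|<K^k|x^\circ|/2$ contributes at least $kB^k|x^\circ|^2/4$ to the left side. Markov's inequality shows that, outside a further event of probability at most $C/k$, at most half of the $R$ roots are of this kind. Therefore, with high probability,
\begin{equation}
\text{at least }RJ/2\text{ voxels have }\theta^*_v=0\text{ and }|\that_v|\ge K^k|x^\circ|/2 .
\label{eq:spike}
\end{equation}

\paragraph{Step 6: the exponents.}
If $R=1$, then \eqref{eq:size} gives $M\le CkK^{(2\beta-1)k}$. So \eqref{eq:spike} implies $\|\that-\theta^*\|_\infty\ge M^\kappa$ for large $k$, whenever $\kappa<1/(2\beta-1)$.

If $R=\lceil\lambda^q\rceil$, then $\lambda\le M^{1/q}$. By \eqref{eq:size} and \eqref{eq:spike},
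\[
\|\that-\theta^*\|_q^q\ge RJK^{qk}/C\ge MK^{(q-\beta-1)k}/C .
\]
Since $q>\beta+1$ and $\log M\le Ck$, this proves instability in $\ell_q$. \qed

\subsection{Proof of Lemma~\ref{lem:circ}}

For distinct points $a,b$, let $[a,b]=-[b,a]\in\bR^n$ be the unit flow from $a$ to $b$, which we call an \emph{arc}. An \emph{$\ell$-gon} is the sum of the arcs around a cycle of $\ell$ distinct points, and it belongs to $E$. Vectors are \emph{disjoint} if their supports in $\bR^n$ are disjoint, so disjoint polygons may share points.

For any vectors $g$ and $h$, we have $|g+h|_1-|g|_1\ge|h|_1-2\sum_{i:g_i\ne0}|h_i|$. So if $g_1,\dots,g_r$ are pairwise disjoint, then
\begin{equation}
\sum_j\big(|g_j+h|_1-|g_j|_1\big)\ge(r-2)|h|_1 .
\label{eq:disj}
\end{equation}
Suppose instead that they are disjoint apart from one coordinate $e=\{a,b\}$. The sum is then at least $(r-2)|h|_1-2(r-1)|h_e|$. If $h\in E$, conservation of flow forces the other pairs at $a$ to carry a total of at least $|h_e|$, and likewise at $b$. Thus $|h_e|\le|h|_1/3$, and
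\begin{equation}
\sum_j\big(|g_j+h|_1-|g_j|_1\big)\ge\frac{r-4}{3}|h|_1\qquad\text{for all }h\in E .
\label{eq:almost}
\end{equation}

Let $S_0$ be the set of sums of two disjoint hexagons. We describe a sequence of moves starting from $S_0$, and let $S_l$ be the finite set of vectors reachable after $l$ moves. A point is \emph{new} if it has not been used so far. We verify \eqref{eq:hold} by applying \eqref{eq:disj} or \eqref{eq:almost} to the differences $g_j=x-x_j$.

\paragraph{Spreading (12 moves).}
Take the twelve original arcs in turn. For the arc $[a,b]$, choose a set $F$ of $K$ new points, and replace the arc by
\[
\frac1K\sum_{f\in F}\big([a,f]+[f,b]\big).
\]
The result is again a circulation. These moves use at most $12+12K$ points in all, so at least $48K$ new points are always available. Choose ten pairwise disjoint sets $F$. The ten differences are disjoint apart from $\{a,b\}$, so \eqref{eq:almost} gives $r_l=10$ and $c_l=1$.

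After the twelve moves, number the points of each chosen set $F$ from $1$ to $K$. Routing an original hexagon through the $i$th points of its six sets gives a $12$-gon. The current vector is therefore $K^{-1}$ times a sum of $2K$ disjoint $12$-gons.

\paragraph{Cutting (one move).}
On each $12$-gon, take three points $a_1,a_2,a_3$ in cyclic order and four steps apart, and put $a_4=a_1$. Take six new points $f_i,f'_i$, different for different $12$-gons, and add $K^{-1}$ times the circulation
\[
\sum_{i=1}^3\big([a_i,f_i]+[f_i,a_{i+1}]+[a_{i+1},f'_i]+[f'_i,a_i]\big).
\]
The $12$-gon plus this circulation is a sum of four disjoint hexagons. One is $a_1f_1a_2f_2a_3f_3$. Each of the other three follows the $12$-gon from $a_i$ to $a_{i+1}$ and returns through $f'_i$. So the result of the move is $K^{-1}$ times a sum of $8K$ disjoint hexagons.

The move uses $12K$ new points. Four disjoint choices of these points are available, and they give disjoint differences. By \eqref{eq:disj}, we may take $r_l=4$ and $c_l=1$.

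\paragraph{Deleting ($8K-2$ moves).}
Suppose that $x$ is $K^{-1}$ times a sum of $t\ge3$ disjoint hexagons. A move deletes one of them. List each of the $t$ possible results $t$ times. By \eqref{eq:disj}, the left side of \eqref{eq:hold} is at least $t(t-2)|h|_1$. So we may take $r_l=t^2$ and $c_l=t(t-2)-1$. After the moves with $t=8K,\dots,3$, we arrive in $K^{-1}S_0$.

\paragraph{Total cost.}
Since $\sum_{t\ge3}\frac1{t(t-2)}=\frac34$, we have $\prod_{t\ge3}\big(1-\frac1{t(t-2)}\big)\ge\frac14$. Hence
\[
\prod_l\frac{r_l}{c_l}\le10^{12}\cdot4\cdot4\prod_{t=3}^{8K}\frac{t}{t-2}=16\cdot10^{12}\binom{8K}2\le10^{15}K^2 .
\]
The last expression equals $K^\beta$ for $\beta=2+15/\log_{10}K$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

We may assume $n\ge p+6$, by increasing $C_p$. Almost surely, any $p$ of the rows $X_i$ are linearly independent. Let
\[
\psi(\gamma)=|X\gamma|_1=\sum_i|\ip{X_i}{\gamma}|,\qquad\gamma\in\bR^p .
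\]
Call a pair of nonzero vectors $\ell,\nu\in\bR^p$ a \emph{barrier} if $\ip{z}{\nu}\ge0$ whenever $z\in\partial\psi(\gamma)$ and $\ip{\ell}{\gamma}>0$.

\paragraph{Step 1: a design without a barrier has an amplifier.}
Fix $\ell\ne0$. The norm $\psi$ has finitely many distinct subdifferentials. Choose $g_1,\dots,g_t$ with $\ip{\ell}{g_j}>0$ that represent all the subdifferentials occurring in this open half-space. Since there is no barrier, $0$ is interior to the convex hull of $\bigcup_j\partial\psi(g_j)$.

A relative interior point of the convex hull of finitely many nonempty convex sets is a convex combination, with positive weights, of relative interior points of these sets \cite[Theorem 6.9]{rock}. So there are $\pi_j>0$ such that $0$ lies in the relative interior of $Z=\sum_j\pi_j\,\partial\psi(g_j)$.

If $X_i$ is not parallel to $\ell$, the half-space contains a vector orthogonal to $X_i$, so $Z$ contains a segment parallel to $X_i$. Such rows span $\bR^p$. Hence $0$ is interior to $Z$, and for some $c>0$,
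\[
\sum_j\pi_j\big(\psi(g_j+h)-\psi(g_j)\big)\ge\max_{z\in Z}\ip{z}{h}\ge c\,\psi(h)\qquad\text{for all }h .
\]
Repeat each $g_j$ exactly $\lceil A\pi_j\rceil$ times, where $Ac\ge t+2$. Rounding changes the sum by at most $t\psi(h)$, so the resulting list satisfies
\[
\sum\big(\psi(g_j+h)-\psi(g_j)\big)\ge2\psi(h).
\]
By homogeneity, for every $\gamma\in\bR^p$ and $\eta>0$, the vectors $X(\gamma-\eta g_j)$ hold $X\gamma$ with capacity $1$.

Let $U$ be the closed unit ball of $\bR^p$. Given $\gamma\in U$, take $\ell=\gamma$, or any $\ell$ if $\gamma=0$. For small $\eta$, all the points $\gamma-\eta g_j$ lie in the interior of $U$. The same displacements map a neighborhood of $\gamma$ into a centered ball of radius less than one. By compactness, there are $K>1$ and $r$ such that every element of $S_0=XU$ is held with capacity $1$ by at most $r$ elements of $S_1=K^{-1}S_0$. This is an amplifier of order $\max(2,\log r/\log K)$.

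\paragraph{Step 2: barriers are unlikely.}
Let $(\ell,\nu)$ be a barrier, and let $I$ index the rows parallel to $\ell$, so $|I|\le1$. Take $\gamma\in\ell^\perp$ with $\ip{X_i}{\gamma}\ne0$ for all $i\notin I$. Applying the barrier condition at $\pm\gamma+\eta\ell$ for small $\eta>0$ gives
\begin{equation}
|f(\gamma)|\le\sum_{i\in I}|\ip{X_i}{\nu}|,\qquad\text{where}\quad f(\gamma)=\sum_{i\notin I}\sign\ip{X_i}{\gamma}\,\ip{X_i}{\nu}.
\label{eq:barrier}
\end{equation}

Suppose first that the upper bound is zero. Group the rows outside $I$ by the hyperplane $X_i^\perp\cap\ell^\perp$ of $\ell^\perp$. The rows of a group lie in a common two-dimensional subspace containing $\ell$, so each group has at most two rows. If $X_i$ is alone in its group, then $f$ jumps by $\pm2\ip{X_i}{\nu}$ across its hyperplane, and so $\ip{X_i}{\nu}=0$. This holds for at most $p-1$ rows. Hence there are three disjoint pairs of rows whose spans share a line. This event has probability zero: for $p\ge3$, two independent Gaussian planes almost surely share at most a line, and a third almost surely does not contain it.

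It remains to treat the case $I=\{j\}$ with $\ip{X_j}{\nu}\ne0$. Fix $j$, condition on $X_j$, and put $e=X_j/|X_j|$. For $i\ne j$, write $X_i=a_i+b_ie$ with $a_i\perp e$. The $b_i$ are independent standard normal variables, independent of the $a_i$. Inequality \eqref{eq:barrier} is invariant under rescaling $\nu$, so we may take $\nu=\nu'+e$ with $\nu'\perp e$. It then reads $|f|\le|X_j|$.

Move $\gamma$ along a fixed half circle centered at the origin in $e^\perp$, which is possible because $p\ge3$. Almost surely, each of the $n-1$ signs $\sign\ip{a_i}{\gamma}$ changes exactly once, and the changes occur at distinct times. Let $n'=\lfloor(n-1)/(p+3)\rfloor$, and take the increments of $f$ over $p+3$ successive groups of $n'$ changes. This gives
\[
|\ip{a'_l}{\nu'}+b'_l|\le|X_j|,\qquad l=1,\dots,p+3,
\]
where $a'_l$ and $b'_l$ are signed sums of the $a_i$ and $b_i$ over the $l$th group. The groups and the signs are determined by the $a_i$.

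Conditionally on $X_j$ and the $a_i$, the vector $b'$ has law $\mathcal N(0,n'I_{p+3})$. The last display places it within distance $\sqrt{p+3}\,|X_j|$ of a fixed subspace of codimension at least $4$. This has conditional probability at most $C_p|X_j|^4/n^2$. Taking expectations and summing over $j$ shows that a barrier exists with probability at most $C_p/n$, after adjusting $C_p$. \qed

\begin{thebibliography}{99}

\bibitem{rof} Rudin LI, Osher S, Fatemi E. Nonlinear total variation based noise removal algorithms. Physica D 1992;60:259--268.

\bibitem{liu} Liu Y, Yan B, Merikangas K, Shou H. Graph-fused multivariate regression via total variation regularization. arXiv:2001.04968, 2020.

\bibitem{hr} H\"utter JC, Rigollet P. Optimal rates for total variation denoising. arXiv:1603.09388, 2016.

\bibitem{kss} Kirisits C, Scherzer O, Setterqvist E. Invariant $\varphi$-minimal sets and total variation denoising on graphs. arXiv:1807.10514, 2018.

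\bibitem{cg} Chatterjee S, Ghoshal D. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

\bibitem{zc} Zhang T, Chatterjee S. Element-wise estimation error of generalized fused lasso. arXiv:2203.04369, 2022.

\bibitem{z26} Zhang T. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

\bibitem{z19} Zhang T. Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914, 2019.

\bibitem{cl} Chambolle A, {\L}asica M. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900, 2023.

\bibitem{bkps} Burger M, Korolev Y, Parisotto S, Sch\"onlieb CB. Total variation regularisation with spatially variable Lipschitz constraints. arXiv:1912.02768, 2019.

\bibitem{bim} Bredies K, Iglesias JA, Mercier G. Boundedness and unboundedness in total variation regularization. arXiv:2203.03264, 2022.

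\bibitem{dg} De Giorgi E. Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. Bollettino dell'Unione Matematica Italiana (4) 1968;1:135--137.

\bibitem{cm} Cialdea A, Maz'ya V. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. Journal de Math\'ematiques Pures et Appliqu\'ees 2005;84:1067--1100.

\bibitem{mal} Maligranda L. Simple norm inequalities. American Mathematical Monthly 2006;113:256--260.

\bibitem{wh} Wendell RE, Hurter AP. Location theory, dominance, and convexity. Operations Research 1973;21:314--320.

\bibitem{dur} Durier R. The Fermat--Weber problem and inner-product spaces. Journal of Approximation Theory 1994;78:161--173.

\bibitem{ct} Cand\`es EJ, Tao T. Decoding by linear programming. IEEE Transactions on Information Theory 2005;51:4203--4215.

\bibitem{kb} Kolmogorov AN, Barzdin YM. On the realization of networks in three-dimensional space. Problemy Kibernetiki 1967;19:261--268.

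\bibitem{rock} Rockafellar RT. Convex Analysis. Princeton University Press; 1970.

\end{thebibliography}

\end{document}
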